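# Sampling the Critical Planar Ising Model in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical Ising model on the square lattice is the standard example of a distribution whose long range correlations slow down sampling. We study it through information percolation, a stochastic localization scheme that reveals, one edge at a time, whether neighboring spins agree. We prove that, for a coarse-to-fine order of the edges, the transition probabilities can be computed by a recursion of polylogarithmic size, whatever has been revealed before.

We draw three consequences: (i) an exact critical sample on $n$ sites, with arbitrary boundary conditions, can be generated in expected time $O(n)$; (ii) a connected part of the sample can be explored without generating the rest; (iii) in a magnetic field, where no determinantal formula is available, the model on the torus can be sampled approximately in time $n^{1+o(1)}$, uniformly as the field tends to zero.

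## 1 Introduction

### 1.1 Sampling at a critical point

Our target is the Ising model on $\mathbb Z^2$. A *box* is a translate $Q$ of $\{0,\dots,N_1\}\times\{0,\dots,N_2\}$ with $N_1/N_2\in[1/6,6]$. Its *size* is $\max(N_1,N_2)$, its *frame* $\partial Q$ consists of the vertices on its four sides, and $Q^\circ:=Q\setminus\partial Q$. Given $\tau\in\{+1,0,-1\}^{\partial Q}$, we want to draw $x\in\{\pm1\}^{Q^\circ}$ from

$$
\mu_Q^\tau(x)\propto\exp\Big\{\beta\sum_{uv\subset Q^\circ}x_ux_v+\beta\sum_{uv:\,u\in Q^\circ,\,v\in\partial Q}x_u\tau_v+h\sum_{u\in Q^\circ}x_u\Big\},\tag{1.1}
$$

where $uv$ ranges over lattice edges. The value $\tau_v=0$ is a free boundary. We take $h=0$ unless stated otherwise.

The critical point is given by $\tanh\beta_c=\sqrt2-1$. At $\beta_c$ correlations decay as the distance to the power $-1/4$, and local Markov chains need polynomially many sweeps to equilibrate. This is known as *critical slowing down*. Overcoming it is a main motivation for cluster algorithms and for generative models in lattice physics.

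### 1.2 Information percolation

Montanari [Mon23] describes a general family of samplers. One chooses an *observation process* that reveals $x$ gradually, and simulates it forward in time. The cost is that of evaluating its transition probabilities, so the design problem is to find a process for which they are cheap. Sections 6 and 7 of that paper identify long range correlations as an obstacle, since denoisers with a finite window miss them.

We use the *information percolation process* of [Mon23, Section 4.7], which reveals differences across the edges of a grid in a prescribed order. For binary spins, the difference across $e=uv$ is

$$
z_e:=x_ux_v .
$$

We first reveal a line that bisects the box, then lines that bisect the two halves, and so on. The next edge depends on far away edges, and we do not truncate this dependence. We show that it can be carried by polylogarithmically many latent variables.

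### 1.3 Main results

Fix a compact interval $\mathcal B\subset(0,\infty)$ containing $\beta_c$. The constants $c,C$ depend only on $\mathcal B$ and may change from line to line. Distances are in the sup norm.

Algorithms run on a random access machine with fair random bits. Numerical computations are charged by the bit. We assume that $\tanh\beta$ and $h$ can be read to within $2^{-p}$ in time polynomial in $p$.

**Theorem 1.1.** *Let $\beta\in\mathcal B$ and let $Q$ be a box of size $L$. Each of the following distributions can be sampled exactly in expected time at most $CL^2$.*

*(a) For $\beta\le\beta_c$: the measure $\mu_Q^\tau$ for any $\tau$, and the marginal on $Q$ of the infinite volume Gibbs measure.*

*(b) For $\beta>\beta_c$ and $Q$ a square: the measures with free and with plus boundary conditions.*

The bound is optimal, since the output has order $L^2$ spins. The same construction gives access to part of a sample at lower cost.

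**Theorem 1.2.** *In the setting of Theorem 1.1(a), with $L\ge2$, suppose that spins are queried adaptively, each site after the first being within distance one of an earlier one. Let $N$ be the number of queries. They can be answered according to an exact sample in expected total time at most $C(L+\mathbb EN)\log^CL$.*

For instance, the critical interface between a plus arc and a minus arc of the boundary, with endpoints on opposite sides, can be traced in time nearly linear in its length.

These results use the determinantal structure of the model at $h=0$. Because they allow arbitrary boundary conditions, they also serve as a subroutine when this structure is absent.

**Theorem 1.3.** *Let $\beta=\beta_c$, $|h|\le1$, $\varepsilon\in(0,1/2)$ and $n=L^2\ge9$. The Ising model with field $h$ on the $L\times L$ torus can be sampled within total variation distance $\varepsilon$ in expected time at most*

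$$
Cn\exp\big\{C(\log\log(n/\varepsilon))^2\big\},
$$

*where $C$ does not depend on $h$.*

The constants are not optimized, and we make no claim about practical running times.

Section 2 discusses earlier work. Section 3 reduces Theorems 1.1 and 1.2 to the computation of transition probabilities. Section 4 expresses these by Gaussian elimination and proves that the elimination is well conditioned for every history. Section 5 compresses it. Section 6 proves Theorem 1.3, and Appendix A contains estimates on a Green function.

## 2 Literature overview

The closest earlier results fall into three groups.

- *Markov chains.* At a fixed noncritical temperature, exact samples can be produced in time $O(n\log n)$ [Ull13]. At $\beta_c$, Glauber dynamics mixes in polynomial time but needs at least of order $L^{7/4}$ sweeps [LS12]. The Swendsen–Wang algorithm is much faster in practice, but its relaxation time is bounded below by the specific heat, which diverges [LS89]. Near-linear samplers are known in a fixed nonzero field [CZ23], with bounds that deteriorate as $h\to0$.

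- *Determinants.* Nested dissection gives samplers for planar matchings and zero-field planar Ising models with $O(n^{3/2})$ arithmetic operations [Wil97, TM09, LMC19]. For planar matchings, fast matrix multiplication lowers the exponent to $\omega/2$ [MS06]. These methods allow general planar graphs, whereas we use translation invariance.

- *Generative models.* Coarse-to-fine architectures are widely used near critical points [MOBM23, SKC+26, HNPS26, MA26]. A bisection order like ours was used with neural conditionals in [BKS22]. The limits of finite windows for masked diffusions are studied in [HLM26].

To our knowledge, no sampler with a proved running time $n^{1+o(1)}$ was known at the critical point.

Several of our ingredients are borrowed. Compressing distant interactions by polynomials is the idea behind fast multipole methods and fast direct solvers [GR87, MR05]. Related compressions of free fermion states appear in [FW15, SB19]. The order–disorder interpretation of the inverse Kac–Ward matrix is classical [KC71, CCK17]. What joins these tools here is a polynomial bound on the condition number, valid for every pattern of revealed spins, which we derive from the FKG inequality.

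Section 6 uses a recursion over scales as in [LS12], disagreement percolation as in [AHP20, DHX23], and the idea of [MOS94] that the boundary layer of a planar box is one-dimensional. A comparison of the type of Lemma 6.1 appears in [Ope26].

We use standard facts about the random cluster (FK) model with $q=2$: the FKG inequality, comparison of boundary conditions, duality and the Edwards–Sokal coupling [Gri06]. We also use the following estimate.

**RSW estimate** [DHN11]. *In the critical FK model with $q=2$, a rectangle of bounded aspect ratio has an open crossing with probability bounded away from $0$ and $1$, uniformly in its size and boundary conditions.*

## 3 The sampling scheme

Let $Q$ be a box of size $\ell$ with nonempty interior. Its *middle line* cuts the longer sides into lengths $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$. The two halves are again boxes.

List the frame vertices in cyclic order, starting from a corner. Follow them by the interior sites of the middle line, from one end to the other. The resulting list $v_1,\dots,v_M$ has $M\le5\ell$ and consists of five straight *runs*.

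For $j\ge2$, let $e_j$ join $v_j$ to $v_{j-1}$, except that the first site of the middle line is joined to the frame vertex at that end. The edges $e_j$ form a tree. It omits one edge of the frame and the last edge of the middle line.

We consider two settings:

- *Fixed frame.* The target is $\mu_Q^\tau$. Frame spins are prescribed by $\tau$, with the dummy value $+1$ where $\tau_v=0$. Only the middle line is generated.
- *Plane.* The target is the infinite volume measure. The spin $x_{v_1}$ is a fair sign, and the remaining listed spins are generated.

When $v_j$ is to be generated, the transition probability is

$$
\pi_j:=\mathbb P\big(z_{e_j}=+1\,\big|\,x_{v_1},\dots,x_{v_{j-1}}\big).
$$

**Proposition 3.1.** *Let $\beta\in\mathcal B$, $\beta\le\beta_c$, and let $b\ge1$ be an integer. There is a deterministic algorithm that reads the list in order and, before reading a generated spin $x_{v_j}$, outputs $\pi_j$ to within $2^{-b}$. It uses at most $C(b+\log\ell)^C$ bit operations per step, for every boundary condition and every history.*

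The proof occupies Sections 4 and 5.

**Proof of Theorem 1.1.** We first make each transition exact. Let $U$ be uniform on $[0,1]$, with bits drawn as needed. An approximation of $\pi_j$ to within $2^{-b}$ and the first $b$ bits of $U$ decide whether $U<\pi_j$, unless $|U-\pi_j|\le2^{2-b}$.

Run Proposition 3.1 with $b_0=\lceil2\log_2M\rceil$. If a comparison is undecided, run separate copies from the start of the list with $b=2b_0,4b_0,\dots$ until it is decided. The expected extra cost per step is at most

$$
\sum_{k\ge1}2^{3-2^{k-1}b_0}\cdot CM(2^kb_0)^C\le Cb_0^C .
$$

Thus the list is sampled exactly at expected cost $C\ell\log^C\ell$, whatever the boundary condition.

Given the frame and the middle line, the two halves are independent and of the form (1.1). We recurse until all interiors are empty, using local coordinates in each box.

Two successive bisections reduce the size from $\ell$ to at most $\lceil\ell/2\rceil$. Hence each unit square belongs to at most four processed boxes with size in $[2^k,2^{k+1})$. There are therefore at most $CL^2/4^k$ such boxes, and the total expected cost is at most

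$$
\sum_{k\ge1}C\frac{L^2}{4^k}\,2^kk^C\le CL^2 .
$$

This proves (a).

For (b), define $\beta^*<\beta_c$ by $e^{-2\beta^*}=\tanh\beta$. It again ranges over a compact subset of $(0,\infty)$. Planar duality exchanges free and wired FK models on squares. Sample the dual spin model by (a), generate its Edwards–Sokal edges, and take the dual edge configuration. Then give its clusters independent fair signs, with sign $+1$ on the boundary cluster in the wired case. Each operation takes linear expected time. ∎

**Proof of Theorem 1.2.** Give each box of the recursion its own random bits. Process a box only when it is needed to answer a query. The answers then agree with the sample that the full recursion would produce.

The queried set meets at most $C(1+N/2^k)$ cells of a grid of mesh $2^k$. It therefore meets at most $C(1+N/2^k)$ boxes with size in $[2^k,2^{k+1})$. Conditionally on the past, processing such a box has expected cost at most $C2^kk^C$. Sum over $k\le\log_2L$, and add $C\log L$ per query for locating it in the recursion tree. ∎

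## 4 The transition probabilities

Throughout Sections 4 and 5, $a:=\tanh\beta\le a_c:=\sqrt2-1$.

### 4.1 The Kac–Ward formula

Let $H$ be a finite graph drawn in the plane with straight edges, which may cross but do not pass through vertices. Give each edge a real weight $w_e$.

Define two matrices indexed by directed edges. The first is $W=\mathrm{diag}(w_e)$. The second has entries $K_{ef}=\exp(i\angle(e,f)/2)$ if $f$ starts where $e$ ends and is not the reversal $\bar e$, and $K_{ef}=0$ otherwise. Here $\angle(e,f)\in(-\pi,\pi)$ is the turning angle.

The Kac–Ward formula, in the version with crossings proved in [KLM13], states that

$$
\det(I-WK)=Z(w)^2,\qquad Z(w):=\sum_{\omega}(-1)^{\mathrm{cr}(\omega)}\prod_{e\in\omega}w_e .\tag{4.1}
$$

The sum is over edge sets with all degrees even, and $\mathrm{cr}(\omega)$ counts crossing pairs of edges.

If $H$ is a square in $\mathbb Z^2$, there are no crossings, and

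$$
Z(w)=2^{-|H|}\sum_x\prod_e(1+w_ez_e).
$$

When all $|w_e|\le1$ and $Z(w)>0$, the summands define a probability measure $P_w$ on spins. The weights $w\equiv a$ give the Ising model. Setting $w_e=0$ deletes an edge, while setting $w_e=s\in\{\pm1\}$ conditions on $z_e=s$.

Let $A(w):=K(I-WK)^{-1}$. For $|w_e|<1$, the spin representation gives

$$
\partial_{w_e}\log Z=\frac{\mathbb E_wz_e-w_e}{1-w_e^2}.
$$

By (4.1), the same derivative equals $-\frac12(A_{ee}+A_{\bar e\bar e})$. Therefore

$$
P_w(z_e=+1)=\frac{1+w_e}{2}-\frac{1-w_e^2}{4}\big(A(w)_{ee}+A(w)_{\bar e\bar e}\big).\tag{4.2}
$$

### 4.2 Conditioning as Gaussian elimination

Let $H$ be a large square containing the $2\ell$-neighborhood of $Q$, and start from $w^{(0)}\equiv a$. Obtain $w^{(j)}$ from $w^{(j-1)}$ as follows.

1. If $j\ge2$, set the weight of $e_j$ to the revealed value $z_{e_j}$.
2. If $v_j$ is a frame vertex with $\tau_{v_j}=0$, set to zero the weight of its edge to $Q^\circ$, if there is one.

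The conditioned edges form a tree, so $Z(w^{(j)})>0$. With a fixed frame, the Markov property and spin flip symmetry give

$$
\pi_j=P_{w^{(j-1)}}(z_{e_j}=+1)
$$

for every generated site. In the plane, the same holds in the limit $H\uparrow\mathbb Z^2$. In both cases the current weight of $e_j$ is $a$ or $0$, so (4.2) applies.

Attach to each $v_j$ its eight incident directed edges, allowing an edge to be listed twice. Let $G_H$ be the resulting $8M\times8M$ matrix of entries of $A(w^{(0)})$. Let $D_j$ be the diagonal matrix, supported on block $j$, that records the weight changes at step $j$. Put $D_{\le j}=D_1+\dots+D_j$, so that $\|D_{\le j}\|\le2$, and define

$$
\Phi_j(Y):=Y(I-D_{\le j}Y)^{-1}.
$$

For any diagonal $\Delta$, we have $I-(W+\Delta)K=(I-\Delta A(w))(I-WK)$. It follows that $I-D_{\le j}G_H$ is invertible, and that $\Phi_j(G_H)$ consists of the listed entries of $A(w^{(j)})$.

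We record three algebraic identities, valid whenever the inverses exist:

$$
I-D_{\le j}Y=\big(I-D_j\Phi_{j-1}(Y)\big)(I-D_{\le j-1}Y),\tag{4.3}
$$

$$
(I-D_{\le j}Y)^{-1}=I+D_{\le j}\Phi_j(Y),\qquad (I-YD_{\le j})^{-1}=I+\Phi_j(Y)D_{\le j},\tag{4.4}
$$

$$
\Phi_j(Y')-\Phi_j(Y)=(I-YD_{\le j})^{-1}(Y'-Y)(I-D_{\le j}Y')^{-1}.\tag{4.5}
$$

By (4.3), $\Phi_j$ is obtained from $\Phi_{j-1}$ by the update of $8\times8$ blocks

$$
Y_{ik}\ \longmapsto\ Y_{ik}+Y_{ij}(I-D_jY_{jj})^{-1}D_jY_{jk},\tag{4.6}
$$

where we identify $D_j$ with its nonzero block.

The next lemma describes the starting matrix. It is proved in Appendix A.

**Lemma 4.1.** *For $a<a_c$, the block of $A(w^{(0)})$ attached to vertices $u,u'$ converges as $H\uparrow\mathbb Z^2$ to a matrix $G(u-u')$. This has a limit as $a\uparrow a_c$, which defines $G$ at $a_c$. Uniformly for $\beta\in\mathcal B$ with $\beta\le\beta_c$:*

*(i) $G(v)$ can be computed to within $2^{-p}$ in $C(p+\log(2+|v|))^C$ bit operations.*

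*(ii) There is $c_0\in(0,1/8]$ with the following property. Consider a horizontal or vertical segment of $k$ sites, at distance $d\ge k/c_0$ from the origin and oriented either way. For $1\le r<k$, each entry of $G$ differs on the segment by at most $Cd\,2^{-r}$ from the polynomial of degree less than $r$ that interpolates it at the first $r$ sites.*

We also write $G$ for the block matrix $(G(v_i-v_k))_{i,k\le M}$.

### 4.3 The elimination is well conditioned

A history typically has exponentially small probability, so conditioning on it might amplify errors exponentially. The next two lemmas exclude this.

**Lemma 4.2.** *Let $H$ be a square in $\mathbb Z^2$, with $|w_g|\le1$ for all edges $g$ and $Z(w)>0$. Let $\phi$ be the FK measure on $H$ with $q=2$ and edge parameters $2|w_g|/(1+|w_g|)$. For directed edges $e,f$ not touching the boundary of $H$,*

$$
|A(w)_{ef}|\le2+\max_{F,F'}\frac1{\phi(F\overset{*}{\leftrightarrow}F')}.
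$$

*Here $F$ ranges over the faces at the head of $e$, $F'$ ranges over the faces at the tail of $f$, and $\overset{*}{\leftrightarrow}$ denotes connection by a dual path that crosses no open edge.*

The right-hand side does not depend on the signs of the weights.

**Proof.** Let $u$ be the head of $e$ and $v$ the tail of $f$. Add to $H$ a polygonal arc $\Gamma$ from $v$ to $u$, in general position. Give its first segment weight $t$ and its other segments weight $1$. Let $w^\Gamma$ be obtained from $w$ by reversing the sign on each edge that $\Gamma$ crosses an odd number of times.

For the enlarged graph, the signed sum in (4.1) is $Z(w)\pm tZ'$, where

$$
Z'=2^{-|H|}\sum_xx_ux_v\prod_g(1+w_g^\Gamma z_g).
$$

Every factor in the product is nonnegative, so $|Z'|\le Z(w^\Gamma)$.

Put $B:=(I-WK)^{-1}W$, with $W$ and $K$ those of $H$. Let $\alpha$ be the row vector of turning phases from the last segment of $\Gamma$ to the edges leaving $u$. Let $\alpha'$ be the column vector of turning phases from the edges entering $v$ to the first segment of $\Gamma$.

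For small $w$ and $t$, expand the logarithm of the enlarged determinant over closed walks. The terms linear in $t$ come from walks that traverse $\Gamma$ once. The total turning of a closed walk is a multiple of $2\pi$, so a walk and its reversal have the same phase $\pm1$. The coefficient of $t$ is therefore $-2\zeta(\alpha B\alpha'+\epsilon)$. Here $\zeta$ is the phase accumulated along $\Gamma$, and $|\epsilon|\le1$ accounts for the walk consisting of $\Gamma$ alone when $u=v$.

By (4.1), this coefficient equals $\pm2Z'/Z(w)$. Both expressions are rational in $w$, so they agree whenever $Z(w)\ne0$. Hence

$$
|\alpha B\alpha'|\le1+Z(w^\Gamma)/Z(w).\tag{4.7}
$$

Let $F,F'$ be the faces in which $\Gamma$ ends and starts. Expanding

$$
1+w_gz_g=(1-|w_g|)+2|w_g|\mathbf 1\{z_g=\operatorname{sign}w_g\}
$$

gives $Z(w)=Z(|w|)\,\phi(\mathcal U_w)$. Here $\mathcal U_w$ is the decreasing event that every open cycle contains an even number of negative edges.

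The event $\mathcal D=\{F\overset{*}{\leftrightarrow}F'\}$ is also decreasing. On $\mathcal D$, no open cycle separates $F$ from $F'$, so every open cycle crosses $\Gamma$ an even number of times. Thus $\mathcal U_w\cap\mathcal D=\mathcal U_{w^\Gamma}\cap\mathcal D$, and the FKG inequality gives

$$
\phi(\mathcal U_w)\ge\phi(\mathcal U_{w^\Gamma}\cap\mathcal D)\ge\phi(\mathcal U_{w^\Gamma})\,\phi(\mathcal D).
$$

The ratio in (4.7) is consequently at most $1/\phi(\mathcal D)$.

Finally, let the direction of the last segment of $\Gamma$ approach that of $e$, from the left or from the right. The two limits of $\alpha$ are $K_{e,\cdot}\pm i\mathbf 1_{\bar e}$, whose average is $K_{e,\cdot}$. Likewise, $K_{\cdot,f}$ is the average of two limits of $\alpha'$. The claim follows from $A(w)=K+KBK$. ∎

**Lemma 4.3.** *There is $\kappa\le C\ell^C$ such that, for every history and every $j$, the matrices*

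$$
\Phi_j(G),\qquad(I-D_{\le j}G)^{-1},\qquad(I-GD_{\le j})^{-1}
$$

*exist and have norm at most $\kappa$. Moreover, $\pi_j$ is given by (4.2) with $e=e_j$, with $w=w^{(j-1)}$, and with the entries of $A(w)$ replaced by those of $\Phi_{j-1}(G)$.*

**Proof.** In a critical FK rectangle with free boundary, bounded aspect ratio and size at most $3\ell$, any two vertices are connected with probability at least $c\ell^{-C}$. Indeed, each can be joined to the central region by a bounded number of open edges followed by $O(\log\ell)$ crossings of rectangles of geometrically increasing sizes. The bound follows from RSW and FKG.

Apply Lemma 4.2 to $w^{(j)}$. The relevant faces lie in six rectangles of faces: the two halves of $Q$, and four overlapping rectangles that cover a collar of width $\ell$ around $Q$.

No dual edge inside these rectangles crosses a conditioned edge. Since $\beta\le\beta_c$, the dual configuration in each rectangle dominates the free critical model. The two halves communicate across the omitted edge of the middle line, and one half communicates with the collar across the omitted edge of the frame. Each of these two edges is closed with probability at least $c$.

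By FKG, $\phi(F\overset{*}{\leftrightarrow}F')\ge c\ell^{-C}$ for all relevant faces. Hence $\|\Phi_j(G_H)\|\le C\ell^C$, and (4.4) bounds the two inverses.

These bounds are uniform in $H$ and $a$. They therefore persist, together with invertibility, as $H\uparrow\mathbb Z^2$ and then as $a\uparrow a_c$. So does the formula for $\pi_j$. For the plane we use here that the Gibbs measure is unique, and hence continuous in $\beta$, on $\beta\le\beta_c$. ∎

## 5 Approximating the transition probabilities

Performed directly, the update (4.6) takes order $M^2$ operations per step. We now replace it by an update of polylogarithmic size. For a large constant $C_1$, set

$$
r:=b+\lceil C_1\log\ell\rceil,\qquad p:=\lceil C_1r\log M\rceil .
$$

### 5.1 The latent variables

Consider dyadic intervals of indices within each of the five runs. For $j\ge1$, call such an interval $\mathcal I\subset\{j+1,\dots,M\}$ *admissible* if it is a singleton or if

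$$
|\mathcal I|\le c_0\,\mathrm{dist}\big(\{v_i:i\in\mathcal I\},\{v_1,\dots,v_j\}\big).
$$

The maximal admissible intervals form a partition $\Pi_j$ of $\{j+1,\dots,M\}$. Admissibility becomes more restrictive as $j$ grows. Therefore each interval of $\Pi_j$ lies in an interval of $\Pi_{j-1}$.

**Lemma 5.1.** *We have $|\Pi_j|\le C\log\ell$, and $\Pi_j$ can be computed in $C\log^C\ell$ bit operations.*

**Proof.** Distinct parallel runs are at distance at least $\ell/6$. A run approaches an earlier perpendicular run only at one of its own ends. Thus, for $i>j$, the distance from $v_i$ to $\{v_1,\dots,v_j\}$ is at least $c$ times its distance to the nearer end of the unread part of its run.

Consequently, a dyadic interval of length $2^k$ that meets this unread part and is not admissible lies within $C2^k$ of one of its ends. There are $O(1)$ such intervals for each $k$, and each member of $\Pi_j$ is a child of one of them. Descending the dyadic trees finds them all. ∎

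Call a function on $\{j+1,\dots,M\}$ *$j$-smooth* if it agrees with a polynomial of degree less than $r$ on each interval of $\Pi_j$. Such a function is determined by its values at the *nodes*: the first $r$ indices of each interval, or all indices of a shorter interval. Any other value is a combination of at most $r$ node values, with Lagrange coefficients that are integers of absolute value at most $M^r$.

We approximate $G$ by a block matrix $\widehat G$, as follows. The diagonal block $\widehat G_{jj}$ is $G_{jj}$ computed to within $2^{-p}$. For $i>j$, the functions $i\mapsto\widehat G_{ij}$ and $i\mapsto\widehat G_{ji}$ are $j$-smooth, with node values equal to those of $G$ computed to within $2^{-p}$. By Lemma 4.1(ii),

$$
\|\widehat G-G\|\le8M\big(C\ell\,2^{-r}+rM^r2^{-p}\big).\tag{5.1}
$$

After step $j$, the state of the algorithm is a block matrix $X^{(j)}=(X^{(j)}_{ik})_{i,k>j}$ that is $j$-smooth in each index. Only its $O(r^2\log^2\ell)$ values at pairs of nodes are stored.

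Start from $X^{(0)}=0$. At step $j$, write $Y=\widehat G+X^{(j-1)}$ on indices at least $j$, and proceed as follows.

1. If $v_j$ is to be generated, output the real part of (4.2), evaluated with the entries of $Y_{jj}$.
2. Read $x_{v_j}$, and $\tau_{v_j}$ if applicable. This determines $D_j$.
3. For all nodes $i,k$ of $\Pi_j$, compute to within $2^{-p}$ and store

$$
X^{(j)}_{ik}\approx X^{(j-1)}_{ik}+Y_{ij}(I-D_jY_{jj})^{-1}D_jY_{jk}.\tag{5.2}
$$

The right-hand side of (5.2) is exactly $j$-smooth in each index, because the partitions are nested. Storing only its node values therefore loses nothing beyond the rounding.

### 5.2 Proof of Proposition 3.1

Let $E^{(j)}$ be the difference between $X^{(j)}$ and the right-hand side of (5.2), extended by zero outside $\{i,k>j\}$. It is $j$-smooth in each index, so

$$
\|E^{(j)}\|\le8Mr^2M^{2r}2^{-p}.
$$

Put $\widetilde G_j:=\widehat G+E^{(1)}+\dots+E^{(j)}$. For $C_1$ large enough, this bound and (5.1) give

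$$
\|\widetilde G_j-G\|\le\delta:=\frac{2^{-b}}{4\kappa^2},
$$

where we assume $\kappa\ge1$.

Consider any $G'$ with $\|G'-G\|\le\delta$. By Lemma 4.3, $I-D_{\le j}G'$ is invertible, with inverse of norm at most $2\kappa$. By (4.5),

$$
\|\Phi_j(G')-\Phi_j(G)\|\le2\kappa^2\delta=2^{-b-1}.\tag{5.3}
$$

We claim that every step is well defined and that

$$
\widehat G+X^{(j)}=\Phi_j(\widetilde G_j)\quad\text{on indices larger than }j.\tag{5.4}
$$

This is clear for $j=0$. Assume it for $j-1$. Identity (4.3), applied to $\widetilde G_{j-1}$, shows that $I-D_jY_{jj}$ is invertible. Its inverse is the $j$-th diagonal block of $I+D_j\Phi_j(\widetilde G_{j-1})$, and so has norm at most $C\kappa$.

By (4.6), the left-hand side of (5.4) equals $\Phi_j(\widetilde G_{j-1})+E^{(j)}$. For any matrix $G'$, the difference $\Phi_j(G')-G'$ depends only on the first $j$ block rows and columns of $G'$. These vanish for $E^{(j)}$. Hence

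$$
\Phi_j(\widetilde G_{j-1})+E^{(j)}=\Phi_j(\widetilde G_j),
$$

which proves (5.4).

The required accuracy now follows from (5.3), (5.4) and Lemma 4.3. The same estimates bound all stored numbers by $C\kappa$, so arithmetic with $O(p)$ bits suffices in (5.2).

A step computes $\Pi_j$, evaluates $G$ at $O(r\log\ell)$ points, and performs a number of arithmetic operations polynomial in $r\log\ell$. By Lemmas 4.1(i) and 5.1, its cost is at most $C(b+\log\ell)^C$. ∎

## 6 The role of the magnetic field: Beyond determinants

We now prove Theorem 1.3. Set

$$
\xi:=|h|^{-8/15}\in[1,\infty],\qquad\lambda:=\lambda_0+\log(n/\varepsilon),
$$

where $\lambda_0$ is a large constant.

Below the scale $\xi$, the field can be inserted by rejection. Above it, the field screens boundary conditions. Only $O(\log\lambda)$ dyadic scales lie between these two regimes.

Boundary conditions in this section take values $\pm1$. A *$\rho$-box* has both side lengths in $[\rho,6\rho]$, and $\Lambda_d(u)$ is the ball of radius $d$ about $u$.

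### 6.1 The influence of boundary conditions

We use two published results.

**Extremality of zero field** [DSS23]. *For a ferromagnetic Ising model on any finite graph, and vertices $s,t$, the difference $\mathbb E[x_t\mid x_s=1]-\mathbb E[x_t\mid x_s=-1]$ is maximized, over all site-dependent external fields, by the zero field.*

**Mass gap** [CJN20]. *On $\mathbb Z^2$, at $\beta_c$ and for $0<|h|\le1$, one has $\mathrm{Cov}(x_u,x_v)\le Ce^{-c|u-v|/\xi}$.*

**Lemma 6.1.** *Consider the Ising model on a finite subset of $\mathbb Z^2$, with $\beta\le\beta_c$ and arbitrary external fields. Let $S,T$ be disjoint sets of sites with $\mathrm{dist}(S,T)\ge\mathrm{diam}(S)/12$. Let $\nu$ be the joint law of $(x_S,x_T)$, and define $J$ by*

$$
e^{4J}=\frac{\nu(+,+)\nu(-,-)}{\nu(+,-)\nu(-,+)},
$$

*where $\pm$ denotes a constant configuration. Then $J\le C$, and the conditional laws of $x_T$ given any two values of $x_S$ have ratio at most $C$.*

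**Proof.** Merge $S$ into a vertex $s$ and $T$ into a vertex $t$. Their effective coupling is $J$. Adding a field at $t$ does not change $J$, and a suitable choice makes the influence of $s$ on $t$ equal to $2\tanh J$. By extremality of zero field, $\tanh J$ is at most the probability that $s$ and $t$ are connected in the zero-field FK model.

Let $d=\mathrm{dist}(S,T)$. Cover the sites at distance $\lfloor d/2\rfloor$ from $S$ by $O(1)$ balls of radius $d/8$ centered at such sites. Enlarged to radius $d/3$, these balls avoid $S\cup T$. By RSW and FKG, with probability at least $c$ none of the resulting annuli has an open crossing. Then $s$ and $t$ are not connected. If $d$ is bounded, we instead close all edges leaving $S$. Thus $\tanh J\le1-c$.

The marginal $\nu$ is log-supermodular [KR80]. Therefore

$$
f(\sigma,\eta):=\log\frac{\nu(\sigma,\eta)\nu(-,-)}{\nu(\sigma,-)\nu(-,\eta)}
$$

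is increasing in each argument and lies in $[0,4J]$. It follows that

$$
\nu(\sigma,\eta)\nu(\sigma',\eta')\le e^{8J}\nu(\sigma,\eta')\nu(\sigma',\eta).
$$

Summing over $\eta'$ proves the second assertion. ∎

**Lemma 6.2.** *Let $\beta=\beta_c$, and let $Q$ be a $\rho$-box with $\rho\le L$. Suppose that $\tau,\tau'$ differ only on $S\subset\partial Q$, and that $T\subset Q^\circ$ is at distance at least $\rho/2$ from $S$. The total variation distance between the laws of $x_T$ under $\mu_Q^\tau$ and $\mu_Q^{\tau'}$ is:*

*(a) at most $1-c$;*

*(b) at most $e^{-3\lambda}$ if $\rho\ge C_2\xi\lambda^2$, for a large constant $C_2$.*

**Proof.** Part (a) follows from Lemma 6.1, treating the common boundary spins as external fields.

For (b), draw $x,x'$ independently from the two measures and put $y=(x-x')/2$, also on the frame. Open each edge $uv$ with $y_u=y_v\ne0$ independently with probability $1-e^{-4\beta}$.

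Given $x+x'$, the nonzero entries of $y$ form a zero-field Ising model at inverse temperature $2\beta$. The open edges are its Edwards–Sokal edges. Hence reversing $y$ on an open cluster preserves the weight of a configuration.

If no cluster joins $T$ to $S$, reversing the clusters that meet $T$ exchanges $x_T$ and $x'_T$. The total variation distance is therefore at most $\mathbb P(T\leftrightarrow S)$. We bound this by treating the bulk and the boundary layer separately.

*The bulk.* For two copies with the same boundary condition, the reversal symmetry gives

$$
\mathbb P(u\leftrightarrow v)=\mathbb E[y_uy_v]=\tfrac12\mathrm{Cov}(x_u,x_v).
$$

Let $d=\lceil C_3\xi\lambda\rceil$. Passing to the plane and using the mass gap, the probability that a given site is connected to distance $d$ is at most $Cde^{-cC_3\lambda}$.

Call $u$ a *bulk site* if $\Lambda_{2d}(u)\subset Q^\circ$. By Lemma 6.1, the law of either copy on $\Lambda_d(u)$ is at most $C$ times its law in the plane. For $C_3$ large, a union bound shows that, with probability at least $1-e^{-4\lambda}$, no bulk site is connected to distance $d$.

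*The boundary layer.* On this event, follow an open path from $T$ toward $S$, stopping when it first comes within distance $20d$ of $S$. For $C_2$ large, this path has diameter at least $\rho/4$. It therefore contains no bulk site, and stays within distance $3d$ of the frame.

Mark points around the frame, at distance at least $20d$ from each other and from the corners, with consecutive points at most $80d$ apart along the frame. Each ball $\Lambda_{4d}(z)$ about a marked point cuts the boundary layer. The path thus visits these balls for at least $c\rho/d$ consecutive marked points $z$, all at distance at least $16d$ from $S$.

For each such $z$, the path joins

$$
S_z:=Q^\circ\cap\Lambda_{4d}(z)\quad\text{to}\quad T_z:=Q^\circ\setminus\Lambda_{8d}(z),
$$

and $y$ has a single sign along it. Suppose that the sign is positive; the other case is symmetric.

Given all spins outside the half-annuli between $S_z$ and $T_z$, their positive crossings are independent. Each crossing event is increasing in $x$ and decreasing in $x'$. Its probability is therefore largest when $y=+1$ on $S_z\cup T_z$.

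In that case, reverse $y$ on $T_z$ and on the clusters attached to it. This is a weight-preserving bijection from the configurations without a crossing onto all configurations with $y=+1$ on $S_z$ and $y=-1$ on $T_z$. The probability of no crossing is thus $e^{-4J}\ge c$, with $J$ as in Lemma 6.1 for the pair $S_z,T_z$.

A union bound over the first marked point and the sign gives probability at most $C\rho(1-c)^{c\rho/d}$. This is at most $e^{-4\lambda}$ for $C_2$ large. ∎

### 6.2 Proof of Theorem 1.3

We define a *sweep of mesh $\rho$* on a $2\rho$-box, or on the torus when $L\ge3\rho$. Cut each direction into parts with lengths in $[\rho,2\rho]$. On the torus, make the number of parts a multiple of three.

Number the cutting lines consecutively in each direction, and let $\mathcal G_i$ be the union of the lines whose number is congruent to $i$ modulo $3$. For $i=1,2,3$ in turn, resample all sites outside $\mathcal G_i$ from their conditional law. Each stage resamples disjoint interiors of $\rho$-boxes and preserves the target measure.

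Couple two sweeps started from arbitrary configurations as follows.

1. In the first stage, try to make them agree on the sites of $\mathcal G_2$ at distance at least $\rho/2$ from $\mathcal G_1$.
2. The remaining sites of $\mathcal G_2$ are at distance at least $\rho/2$ from $\mathcal G_3$. In the second stage, try to make them agree on $\mathcal G_3$.
3. If both attempts succeed, couple the third stage identically.

Lemma 6.2 applies to each box in the first two stages. On a $2\rho$-box, or on the torus with $L\le6\rho$, there are $O(1)$ boxes, so the coupling succeeds with probability at least $c$. Then $C\lambda$ sweeps give error at most $e^{-3\lambda}$. On the torus with $\rho\ge C_2\xi\lambda^2$, a single sweep gives error at most $2ne^{-3\lambda}$.

Let $\rho_1$ be the largest power of two not exceeding $\min(L/3,\,2C_2\xi\lambda^2)$. One of the two preceding cases applies to the torus with mesh $\rho_1$. Let $\rho_0$ be the largest power of two not exceeding

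$$
\min\big(\rho_1,\ \max(1,\xi/(10\lambda))\big).
$$

Run the top-level sweeps. To resample a $2\rho$-box with $\rho\ge\rho_0$, recursively run $C\lambda$ sweeps of mesh $\rho$.

It remains to sample a $\rho_0$-box $Q$. If $\rho_0=1$, we enumerate its configurations. Otherwise, write $\Sigma=\sum_{v\in Q^\circ}x_v$. At zero field, for every boundary condition,

$$
\mathbb E\exp\big(|\Sigma|/\rho_0^{15/8}\big)\le C.\tag{6.1}
$$

We recall the argument from [CGN15]. By monotonicity and symmetry it suffices to bound $\mathbb E^+e^{s\Sigma}$ for $s\ge0$. The GHS inequality gives

$$
\log\mathbb E^+e^{s\Sigma}\le s\,\mathbb E^+\Sigma+\tfrac12s^2\,\mathrm{Var}^+\Sigma.
$$

The critical one-point and two-point bounds, with exponents $1/8$ and $1/4$ [DHN11], give $\mathbb E^+\Sigma\le C\rho_0^{15/8}$ and $\mathrm{Var}^+\Sigma\le C\rho_0^{15/4}$. This proves (6.1).

Draw zero-field proposals by Theorem 1.1, and accept with probability $\min(1,e^{h\Sigma-1})$. Since $|h|\rho_0^{15/8}\le1/(10\lambda)$, (6.1) implies

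$$
\mathbb E\big[e^{|h\Sigma|};\,|h\Sigma|>1\big]\le Ce^{-5\lambda}.
$$

The expected number of proposals is thus bounded, and the accepted sample has error at most $e^{-3\lambda}$.

The recursion has $\log_2(\rho_1/\rho_0)\le C\log\lambda$ levels, and each recursive call makes at most $C\lambda$ further calls. The total number of calls is therefore at most $(n/\rho_1^2)\lambda^{C\log\lambda}$. Apart from its subcalls, each has expected cost at most $C\rho_1^2\lambda^C$. This gives the stated running time.

The errors add up to at most $n\lambda^{C\log\lambda}e^{-3\lambda}$, which is at most $\varepsilon$ for $\lambda_0$ large. ∎

**Remark 6.1.** For $h=0$, take $\rho=\lfloor L/3\rfloor$ and implement each stage exactly by Theorem 1.1. The same coupling then samples the critical torus within distance $\varepsilon$ in expected time $O(n\log(1/\varepsilon))$.

## Appendix A. The Green function: Proof of Lemma 4.1

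### A.1 An integral representation

At a vertex of $\mathbb Z^2$, the phases from incoming to outgoing directions form the Hermitian circulant matrix $K_0$ with first row $(1,e^{i\pi/4},0,e^{-i\pi/4})$. Its eigenvalues are $1\pm\sqrt2$, each with multiplicity two.

Up to permutations of rows and columns, $K$ is a direct sum of submatrices of $K_0$. Hence $\|K\|\le1+\sqrt2$. For $a<a_c$, the Neumann series therefore shows that $A(w^{(0)})$ converges entrywise to the operator $K(I-aK)^{-1}$ of the whole plane.

Put

$$
m:=\frac{1-2a-a^2}{\sqrt{a(1-a^2)}}.
$$

The $4\times4$ Fourier symbol of $I-aK$ has the classical determinant

$$
(1+a^2)^2-2a(1-a^2)(\cos\theta_1+\cos\theta_2)=a(1-a^2)\big(m^2+4-2\cos\theta_1-2\cos\theta_2\big).
$$

Let $g$ be the Green function with symbol $(m^2+4-2\cos\theta_1-2\cos\theta_2)^{-1}$. By Cramer's rule, each entry of $G(v)$ has the form $\sum_uN_ug(v+u)$. The sum is over a fixed finite set, and the $N_u$ are explicit rational functions of $a$, bounded for $\beta\in\mathcal B$.

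Since $K_0^2=2K_0+I$, the adjugate of the symbol at zero frequency is

$$
(1-2a-a^2)\big((1-2a)I+aK_0\big).
$$

Thus $\sum_uN_u=mN_*$, with $N_*$ explicit and bounded, and the entry equals

$$
\sum_uN_u\big(g(v+u)-g(0)\big)+N_*\,mg(0).\tag{A.1}
$$

For $v=(s,t)$, integration over the first frequency gives

$$
g(s,t)=\frac1{2\pi}\int_0^\pi\frac{e^{-|s|\gamma}\cos(t\theta)}{\sinh\gamma}\,d\theta,\qquad
\sinh^2\frac\gamma2=\frac{m^2}4+\sin^2\frac\theta2 .\tag{A.2}
$$

Here $\gamma\ge\theta/2$ and $\sinh\gamma\ge m$. The integrand for $g(v)-g(0)$ is therefore bounded by $3|v|$, and that for $mg(0)$ by $1$. Dominated convergence extends (A.1) to $a=a_c$.

### A.2 Numerical evaluation

By symmetry, assume $|t|\le|s|$. Discarding the range $\theta\le2^{-p}/(C(1+|v|))$ changes the integrals in (A.1) by an arbitrarily small multiple of $2^{-p}$, for $C$ large.

Fix $\theta_0\in(0,\pi]$ and a small constant $c_1$. On the complex disc $|\theta-\theta_0|\le c_1\theta_0$, the quantity $m^2/4+\sin^2(\theta/2)$ changes by a factor $1+O(c_1)$. Thus $\gamma$ is analytic on this disc, with

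$$
\operatorname{Re}\gamma\ge\theta_0/4\ge|\operatorname{Im}\theta|.
$$

Both integrands are consequently analytic there and bounded by $C/\theta_0$.

Let $p':=p+\log(2+|v|)$. Cover the remaining range by $O(p')$ intervals $[\theta_0,(1+c_1/4)\theta_0]$. By Cauchy's estimate, interpolation at $k$ equally spaced points of such an interval has error at most $C3^{-k}/\theta_0$.

Take $k=O(p')$ and integrate the interpolating polynomials. This requires $O(p'^2)$ evaluations of elementary functions, to a number of bits polynomial in $p'$. Part (i) follows.

### A.3 Polynomial approximation

Take $c_0$ small enough. After a lattice symmetry, the segment in part (ii), translated by any of the shifts $u$ in (A.1), lies in $\{(s,t):s\ge d/2\}$.

Write the numerator in (A.2) as the real part of $e^{-s\gamma+it\theta}$. An $r$-th forward difference in either coordinate multiplies this exponential by a factor of modulus at most $(2\gamma)^r$. Hence, for $f=g-g(0)$,

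$$
|\Delta^rf|\le2^r\sup_{\gamma>0}\gamma^{r-1}e^{-d\gamma/2}\le2^r(r-1)!\,(2/d)^{r-1}.
$$

On a segment of $k$ sites, the remainder in Newton's forward interpolation formula is at most

$$
\binom kr\max|\Delta^rf|\le d\,(4k/d)^r\le d\,2^{-r}.
$$

Together with (A.1), this proves part (ii). ∎
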